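# Tight Bounds on the Size of Linearizations of Gaussian Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel support vector machine (SVM) can be trained by a linear solver once the data are replaced by suitable virtual samples. The storage of the solver, and its cost per pass, depend on the number of nonzero entries in these samples, so lower bounds on rank do not limit the approach. We determine how small this number can be for the Gaussian $L_2$-loss SVM without bias, at a fixed cost parameter. The virtual samples must preserve the normalized optimal value for every labeling, up to a fixed error $\varepsilon\le1/100$. For $n$ points in dimension $c\ln n$, with $c$ between a large constant and $n$, the worst case over data and kernel parameters is $n^{2-\Theta(1/\log c)}$ nonzeros, up to a constant factor. The upper bound holds even where linear rank is necessary. The lower bound is unconditional and restricts neither the dimension nor the norms of the virtual samples. We also take the kernel parameter to be the average squared distance, for data whose squared diameter is at most four times this average. In dimension $(\ln n)^\alpha$ with $\alpha>1$, the worst case is then $n^{2-1/\alpha+o(1)}$, and the Nyström method attains it.

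**Keywords** Support vector machines · Kernel methods · Nyström methods · Sparse factorization · Lower bounds

## 1 Introduction

Linear SVMs can be trained on very large datasets, whereas kernel SVMs must handle a dense $n\times n$ matrix $\mathbf K$. The linearization framework of Zhang et al. (2012) connects the two. If $\mathbf K=\mathbf F\mathbf F^\top$, then the kernel SVM is equivalent to a linear SVM on the rows of $\mathbf F$, which are called virtual samples. Jiang and Li (2020) carry this over to the $L_2$-loss. They obtain an approximate factor from $k$ Nyström landmarks and apply the semismooth Newton's method of Yin and Li (2019). Their experiments use the average squared distance as the Gaussian kernel parameter and suggest $k=\sqrt n$.

The equivalence holds for any factor, and the Newton solver uses $\mathbf F$ only through matrix-vector products. The relevant size is therefore the number of nonzeros of $\mathbf F$. This can be far below $n$ times the rank, as $\mathbf K=\mathbf I$ shows. We ask how much the $nk$ entries of the Nyström factor can be reduced when all virtual samples are allowed.

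**Related Works.** Spectral approximations of size governed by the effective dimension are given by Musco and Musco (2017) and Woodruff and Zandieh (2022). In the worst case their size is quadratic. The fast Gauss transform (Greengard and Strain 1991) combines localization with series expansions and is designed for low dimension. Sparse features arise from random binning (Rahimi and Recht 2007).

Known lower bounds concern random Fourier features (Avron et al. 2017), or rank and kernel evaluations (Cesa-Bianchi et al. 2015). Backurs et al. (2017) prove nearly quadratic time lower bounds, but at very high accuracy and under the strong exponential time hypothesis. None of these excludes sparse virtual samples of high dimension at constant accuracy.

Sums of sparse rank-one matrices were studied by Boman et al. (2005) under the name factor width. Blekherman et al. (2022) use restricted isometries to bound the quality of the dual relaxation. The polynomial structure of kernel matrices on random high-dimensional data, which our examples use, is central to Ghorbani et al. (2021).

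**Our Contributions.** We treat the unbiased $L_2$-loss SVM with a fixed cost parameter, and virtual samples that must serve all labelings.

- Every Gaussian kernel matrix in dimension $c\ln n$, $c\ge20$, has a linearization of constant accuracy with $O(n^{2-\Omega(1/\log c)})$ nonzeros.
- For $c$ between a large constant and $n$, some matrices need $n^{2-O(1/\log c)}$ nonzeros, even if only the normalized optimal values are to be preserved within $1/100$.
- For the kernel parameter of Jiang and Li, under a diameter condition, we find the exact exponent in dimension $(\ln n)^\alpha$, $\alpha>1$. There $\sqrt n$ suitable landmarks suffice if $\alpha<2$, and no linearization of that size suffices in the worst case if $\alpha>2$.

We know of no earlier bounds of either kind for arbitrary sparse factors of Gaussian kernel matrices.

Section 2 defines linearizations. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 treats the average squared distance, and Section 6 concludes. The theorems are proved in the appendices.

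**Notations** We write $\|\cdot\|$ for the Hilbert norm of a vector and the spectral norm of a matrix, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. The number of nonzeros of $\mathbf F$ is $\operatorname{nnz}(\mathbf F)$. A vector is $t$-sparse if it has at most $t$ nonzeros. We set $\operatorname{sign}(0)=1$.

## 2 Preliminaries

### 2.1 Kernel SVMs

Given $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ and $\gamma>0$, the Gaussian kernel matrix has entries $K_{ii'}=\exp(-\|\mathbf x_i-\mathbf x_{i'}\|^2/\gamma)$. Fix the cost parameter $C>0$ and let $\lambda=1/(2C)$. As in the algorithm and error analysis of Jiang and Li, there is no separate bias variable.

For any positive semidefinite $\mathbf K=\mathbf F\mathbf F^\top$ and any $\mathbf y\in\{\pm1\}^n$, define $v(\mathbf K,\mathbf y)$ by

$$
Cn\,v(\mathbf K,\mathbf y)=\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2+C\sum_{i=1}^n\big(1-y_i(\mathbf F\mathbf w)_i\big)_+^2 .\tag{1}
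$$

By duality,

$$
Cn\,v(\mathbf K,\mathbf y)=\max_{\mathbf y\circ\boldsymbol\beta\ge0}\ \mathbf y^\top\boldsymbol\beta-\tfrac12\boldsymbol\beta^\top(\mathbf K+\lambda\mathbf I)\boldsymbol\beta.\tag{2}
$$

The value does not depend on the factor, and $0\le v\le1$.

### 2.2 Linearized $L_2$-loss kernel SVM

**Definition 1** A real matrix $\mathbf F$ with $n$ rows and any number of columns is an *$\varepsilon$-linearization* of $\mathbf K$ if

$$|v(\mathbf F\mathbf F^\top,\mathbf y)-v(\mathbf K,\mathbf y)|\le\varepsilon\quad\text{for all }\mathbf y\in\{\pm1\}^n.$$

It is a *spectral $\varepsilon$-linearization* if $\mathbf Q=\mathbf K+\lambda\mathbf I$ and $\widetilde{\mathbf Q}=\mathbf F\mathbf F^\top+\lambda\mathbf I$ satisfy $(1-\varepsilon)\mathbf Q\preceq\widetilde{\mathbf Q}\preceq(1+\varepsilon)\mathbf Q$.

Exact factors and Nyström factors are computed without the labels, which motivates the quantifier over $\mathbf y$. Our lower bounds assume only the first property, and our upper bounds provide the second.

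**Proposition 1** *For $0<\varepsilon<1$, a spectral $\varepsilon$-linearization is an $\varepsilon$-linearization. Moreover, the two dual solutions satisfy $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|_{\mathbf Q}\le\frac{\varepsilon}{1-\varepsilon}\|\boldsymbol\beta\|_{\mathbf Q}$, where $\|\mathbf u\|_{\mathbf Q}^2=\mathbf u^\top\mathbf Q\mathbf u$.*

*Proof* The feasible set of (2) is a cone, so multiplying $\mathbf Q$ by a positive scalar divides the value by that scalar. The two values therefore satisfy $(1-\varepsilon)\tilde v\le v\le(1+\varepsilon)\tilde v$, and $\tilde v\le1$.

Put $\mathbf d=\widetilde{\boldsymbol\beta}-\boldsymbol\beta$. Adding the two optimality conditions gives $\mathbf d^\top(\widetilde{\mathbf Q}\widetilde{\boldsymbol\beta}-\mathbf Q\boldsymbol\beta)\le0$. Hence

$$(1-\varepsilon)\|\mathbf d\|_{\mathbf Q}^2\le\mathbf d^\top(\mathbf Q-\widetilde{\mathbf Q})\boldsymbol\beta\le\varepsilon\|\mathbf d\|_{\mathbf Q}\|\boldsymbol\beta\|_{\mathbf Q}.\qquad\square$$

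**Remark** Low rank alone gives no worst-case saving in the exponent. A vertex $\mathbf u$ of $\{\mathbf u\in[-1,1]^n:\mathbf F^\top\mathbf u=0\}$ has at least $n-\operatorname{rank}\mathbf F$ entries equal to $\pm1$. Taking $\mathbf y=\operatorname{sign}\mathbf u$ and $\boldsymbol\beta=2C\mathbf u$ in (2) gives $v(\mathbf F\mathbf F^\top,\mathbf y)\ge1-\operatorname{rank}\mathbf F/n$. For widely separated points, even on a line, $v(\mathbf K,\mathbf y)$ is arbitrarily close to $1/(1+2C)$. So rank $\Omega(n)$ is necessary whenever $\varepsilon<2C/(1+2C)$.

## 3 A sparse linearization approach

In logarithmic dimension a polynomial saving is nevertheless always possible. The proof is in Appendix A.

**Theorem 1** *Let $p=c\ln n$ with $c\ge20$, and let $0<\varepsilon<1$. For any $n$ points in $\mathbb R^p$ and any $\gamma>0$, the Gaussian kernel matrix has a spectral $\varepsilon$-linearization with*

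$$\operatorname{nnz}(\mathbf F)=O\big((1+C)\,\varepsilon^{-3}\,n^{2-1/(4400\ln c)}\big).$$

*The implied constant is absolute.*

Points with many neighbors lie in a few balls, where Taylor expansion gives low rank. Points with few neighbors are suited to localized features. The difficulty is that the two groups interact, and a factorization cannot subtract one approximation from another.

We write the kernel as a product of two wider Gaussian kernels. The first is an integral over a location $\mathbf z$. The second is expanded around the ball center nearest to $\mathbf z$. The low-degree terms then have nearly low rank, and the high-degree terms can be sparsified by sampling.

## 4 Lower bound analysis on the size of linearizations

The next result, proved in Appendix B, shows that the dependence on $c$ in Theorem 1 is the right one.

**Theorem 2** *For every $C>0$ there are constants $c_0,c_1>0$ with the following property. If $p=c\ln n$ and $c_0\le c\le n$, then there are $n$ points in $\mathbb R^p$ and a $\gamma>0$ such that every $\frac1{100}$-linearization of their Gaussian kernel matrix satisfies*

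$$\operatorname{nnz}(\mathbf F)\ge n^{2-c_1/\ln c}.$$

Thus, for fixed $C$ and fixed $\varepsilon\le1/100$, the worst-case size is $n^{2-\Theta(1/\log c)}$ up to a constant factor. In particular, it is $n^{2-o(1)}$ as soon as $p/\ln n\to\infty$.

The points are random vertices of a cube. The kernel SVM fits the signs of random low-degree polynomials, but it cannot fit the signs of random combinations of sparse vectors. A matrix with few nonzeros has few dense columns, and we choose polynomials on which these columns have no effect. If its sparse columns carry little weight, the linear SVM does worse than the kernel SVM on polynomial labelings. If they carry much weight, it fits labelings that the kernel SVM cannot fit. This dichotomy is why no norm assumption is needed.

## 5 The average squared distance as kernel parameter

We now take $\gamma=n^{-2}\sum_{i,i'}\|\mathbf x_i-\mathbf x_{i'}\|^2$. Call a dataset *regular* if $\gamma>0$ and $\max_{i,i'}\|\mathbf x_i-\mathbf x_{i'}\|^2\le4\gamma$. The proof of the following theorem is in Appendix C.

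**Theorem 3** *Fix $C>0$, $\alpha>1$ and $0<\varepsilon\le1/100$. Let $p=\lceil(\ln n)^\alpha\rceil$ and $n\to\infty$.*

1. *Every regular dataset in $\mathbb R^p$ contains at most $n^{1-1/\alpha+o(1)}$ landmarks whose Nyström factor is a spectral $\varepsilon$-linearization.*
2. *There are regular datasets in $\mathbb R^p$ for which every $\varepsilon$-linearization has at least $n^{2-1/\alpha-o(1)}$ nonzeros.*

**Remark** On this class the Nyström method is worst-case optimal among all linearizations, up to a factor $n^{o(1)}$. The threshold for the choice $k=\sqrt n$ is $p=(\ln n)^{2+o(1)}$. The landmarks in part 1 come from leverage score sampling, and we make no such claim for k-means landmarks.

## 6 Conclusions

For the unbiased Gaussian $L_2$-loss SVM at fixed cost and accuracy, sparse virtual samples save a polynomial factor over every dense factor in the worst case when $p=O(\log n)$. No fixed polynomial saving remains when $p/\log n\to\infty$. With the average squared distance as kernel parameter, on regular data of dimension $(\ln n)^\alpha$, they do not improve the worst-case exponent of the Nyström method.

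These results concern the size of an explicitly stored matrix and the training problem. They do not bound construction time or test accuracy. The hard labelings depend on $\mathbf F$, so the lower bounds do not cover randomized features that need only succeed for one fixed labeling. We have not tried to match the constants in the exponents of Theorems 1 and 2.

## Appendix A Proof of Theorem 1

We use the theorem of Batson et al. (2012) in the following form. Let $\mathbf R$ be a finite sum of matrices $\mathbf u\mathbf u^\top$ with $\mathbf u\in\mathbb R^n$. Then some nonnegative combination $\widetilde{\mathbf R}$ of $O(n/\varepsilon^2)$ of these terms satisfies $(1-\varepsilon)\mathbf R\preceq\widetilde{\mathbf R}\preceq(1+\varepsilon)\mathbf R$.

The first lemma is an instance of Maurey's sampling method (Pisier 1981).

**Lemma 1** *Let $\mathbf R=\int\mathbf u_\omega\mathbf u_\omega^\top\,d\omega$, and suppose that $\int|u_\omega(i)|\,\|\mathbf u_\omega\|_1\,d\omega\le b$ for every $i$. For each integer $t\ge2$ there is a diagonal matrix $0\preceq\boldsymbol\Delta\preceq\frac b{t-1}\mathbf I$ such that $\mathbf R+\boldsymbol\Delta$ is a finite sum of matrices $\mathbf u\mathbf u^\top$ with $t$-sparse $\mathbf u$.*

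*Proof* For $\mathbf u\ne0$, draw $i_1,\dots,i_t$ independently with probabilities $|u(i)|/\|\mathbf u\|_1$. Put $\hat{\mathbf u}=t^{-1}\|\mathbf u\|_1\sum_l\operatorname{sign}(u(i_l))\mathbf e_{i_l}$. Then

$$\frac t{t-1}\,\mathbb E\,\hat{\mathbf u}\hat{\mathbf u}^\top=\mathbf u\mathbf u^\top+\frac{\|\mathbf u\|_1}{t-1}\operatorname{diag}|\mathbf u|.$$

Now integrate over $\omega$. The finite sums in the statement form a closed convex cone, since they are generated by a compact set of matrices of trace one. Hence the integral is such a sum. $\square$

Rescale the data so that $K_{ii'}=\kappa(\mathbf x_i,\mathbf x_{i'})^2$, where $\kappa(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$. We use two feature maps of $\kappa$:

$$\varphi_{\mathbf x}(\mathbf z)=(2/\pi)^{p/4}e^{-\|\mathbf z-\mathbf x\|^2}\in L^2(\mathbb R^p),\qquad \boldsymbol\psi(\mathbf x)=\Big(e^{-\|\mathbf x\|^2/2}\frac{\mathbf x^m}{\sqrt{m!}}\Big)_{m\in\mathbb N^p}\in\ell^2.$$

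The function $\varphi_{\mathbf x}^2$ is the density of $N(\mathbf x,\mathbf I/4)$. Let $E_J\subset\ell^2$ be spanned by the coordinates with $|m|\le J$, so that $\dim E_J=\binom{p+J}J$. Let $\boldsymbol\psi_{\le J}$ and $\boldsymbol\psi_{>J}$ be the components of $\boldsymbol\psi$ in $E_J$ and $E_J^\perp$.

The squared mass of $\boldsymbol\psi(\mathbf x)$ in each degree follows the Poisson law with mean $\|\mathbf x\|^2$. Exponential moments give

$$\|\boldsymbol\psi_{>J}(\mathbf x)\|^2\le e^{2\|\mathbf x\|^2-J},\qquad\|\boldsymbol\psi_{\le J}(\mathbf x)\|^2\le e^{J-\|\mathbf x\|^2/2}.\tag{3}$$

Let $L=\lfloor\ln n/(4400\ln c)\rfloor$. If $L=0$, an exact $n\times n$ factor proves the theorem, so assume $L\ge1$.

We separate dense regions, as in data-dependent hashing (Andoni and Razenshteyn 2015). Call $\mathbf x_i$ *heavy* if more than $ne^{-L}$ data points lie within distance $\sqrt{2L}$ of it. Choose a maximal set $\mathcal A$ of heavy points with pairwise distances above $\sqrt{8L}$. If there is no heavy point, let $\mathcal A$ be any single point. The balls of radius $\sqrt{2L}$ around these centers are disjoint, so $|\mathcal A|\le e^L$. Every heavy point is within $\sqrt{8L}$ of a center.

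Let $\mathbf a(\mathbf z)$ be the center nearest to $\mathbf z$, and let $\Omega_{\mathbf a}$ be the Voronoi cell of $\mathbf a$. Define

$$\Phi_i(\mathbf z)=\varphi_{\mathbf x_i}(\mathbf z)\,\boldsymbol\psi(\mathbf x_i-\mathbf a(\mathbf z)),\qquad\Phi_i\in L^2(\mathbb R^p;\ell^2).$$

Since $\kappa$ is translation invariant, $\langle\Phi_i,\Phi_{i'}\rangle=K_{ii'}$. Put $J=67L$ and split $\Phi_i=\Phi_i^{\rm lo}+\Phi_i^{\rm hi}$ according to $|m|\le J$ and $|m|>J$.

**Lemma 2** *There is a subspace $W\subset L^2(\mathbb R^p;E_J)$ with $\dim W\le ne^{-L}$ and $\operatorname{dist}(\Phi_i^{\rm lo},W)^2\le2e^{-L}$ for every $i$.*

*Proof* The families $\boldsymbol\psi(\mathbf x-\mathbf a)$ and $\varphi_{\mathbf x}$ have the same inner products. So there is a linear contraction $U_{\mathbf a}$ with $U_{\mathbf a}\boldsymbol\psi(\mathbf x-\mathbf a)=\varphi_{\mathbf x}$ for all $\mathbf x$. Put $J'=274L$ and

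$$W=\bigoplus_{\mathbf a\in\mathcal A}\big(1_{\Omega_{\mathbf a}}U_{\mathbf a}E_{J'}\big)\otimes E_J.$$

The part of $\Phi_i^{\rm lo}$ on $\Omega_{\mathbf a}$ is $(1_{\Omega_{\mathbf a}}\varphi_{\mathbf x_i})\otimes\boldsymbol\psi_{\le J}(\mathbf x_i-\mathbf a)$. There are two cases.

- If $\|\mathbf x_i-\mathbf a\|^2>136L$, then by (3) its squared norm is at most $e^{-L}\|1_{\Omega_{\mathbf a}}\varphi_{\mathbf x_i}\|^2$. These parts contribute at most $e^{-L}$ in total.
- Otherwise, replace $\varphi_{\mathbf x_i}$ by $U_{\mathbf a}\boldsymbol\psi_{\le J'}(\mathbf x_i-\mathbf a)$. By (3) the squared error is at most $e^{-2L}$ per center, hence at most $e^{-L}$ in total.

It remains to bound the dimension. We have $J'\le h:=\ln n/(16\ln c)$, and $x\ln(e(1+p/x))$ is increasing in $x$. As $c\ge20$,

$$\binom{p+J'}{J'}\le\big(e(1+16c\ln c)\big)^{h}\le c^{3h}=n^{3/16}.$$

Since $e^{2L}\le n^{1/2}$, we get $\dim W\le e^Ln^{3/8}\le ne^{-L}$. $\square$

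**Lemma 3** *For every $i$,*

$$\sum_{i'}\int\sum_{|m|>J}|\Phi_i(\mathbf z)_m|\,|\Phi_{i'}(\mathbf z)_m|\,d\mathbf z\le2ne^{-L}.$$

*Proof* Cauchy–Schwarz in $m$ bounds the term with index $i'$ by $\int\varphi_{\mathbf x_i}\varphi_{\mathbf x_{i'}}=\kappa(\mathbf x_i,\mathbf x_{i'})$. If $\mathbf x_i$ is not heavy, these bounds sum to at most $ne^{-L}+ne^{-L}$.

Let $\mathbf x_i$ be heavy. By Cauchy–Schwarz in $(\mathbf z,m)$, each term is at most $\|\Phi_i^{\rm hi}\|$. Take a center $\mathbf a_0$ within $\sqrt{8L}$ of $\mathbf x_i$, and let $\mathbf z\sim N(\mathbf x_i,\mathbf I/4)$.

If $\|\mathbf x_i-\mathbf a\|^2>32L$, the half-space $\{\|\mathbf z-\mathbf a\|\le\|\mathbf z-\mathbf a_0\|\}$ lies at distance

$$\frac{\|\mathbf x_i-\mathbf a\|^2-\|\mathbf x_i-\mathbf a_0\|^2}{2\|\mathbf a-\mathbf a_0\|}\ge\frac{\|\mathbf x_i-\mathbf a\|-\|\mathbf x_i-\mathbf a_0\|}2\ge\sqrt{2L}$$

from $\mathbf x_i$. Its probability is at most $e^{-4L}$. A union bound shows that $\|\mathbf x_i-\mathbf a(\mathbf z)\|^2\le32L$ except with probability $e^{-3L}$. By (3),

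$$\|\Phi_i^{\rm hi}\|^2=\mathbb E\|\boldsymbol\psi_{>J}(\mathbf x_i-\mathbf a(\mathbf z))\|^2\le2e^{-3L}\le e^{-2L}.$$

So the sum is at most $ne^{-L}$. $\square$

**Proof of Theorem 1** Write $\mathbf K=\mathbf K_0+\mathbf K_1+\mathbf K_2$. The three terms are the Gram matrices of the projections of the $\Phi_i^{\rm lo}$ onto $W$, of their residuals, and of the $\Phi_i^{\rm hi}$.

By Lemma 2, $\mathbf K_0$ has a factor with at most $ne^{-L}$ columns. Also, the rows of any factor of $\mathbf K_1$ have squared norms at most $2e^{-L}$. By Cauchy–Schwarz and Lemma 3, $\mathbf R=\mathbf K_1+\mathbf K_2$ satisfies the hypothesis of Lemma 1 with $b=4ne^{-L}$.

Take $t=1+\lceil16Cne^{-L}/\varepsilon\rceil$, so that $\boldsymbol\Delta\preceq\frac12\varepsilon\lambda\mathbf I$. Apply the theorem of Batson et al. to $\mathbf R+\boldsymbol\Delta$. Append the resulting $O(n/\varepsilon^2)$ weighted $t$-sparse columns to the factor of $\mathbf K_0$. This gives $\mathbf F$ with

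$$(1-\varepsilon)\mathbf K\preceq\mathbf F\mathbf F^\top\preceq(1+\varepsilon)\mathbf K+\varepsilon\lambda\mathbf I$$

and $\operatorname{nnz}(\mathbf F)=O((1+C)\varepsilon^{-3}n^2e^{-L})$. $\square$

## Appendix B Proof of Theorem 2

Fix $r\ge32$ and integers $j\ge1$ and $p\ge rj$. On $\{\pm1\}^p$ with the uniform measure, let $\chi_S(\mathbf x)=\prod_{l\in S}x_l$. Let $V$ be the space of polynomials of degree at most $j$, with the $L^2$ norm $\|f\|_2$. Put

$$D=\dim V,\qquad\nu=16/r\le\tfrac12,\qquad H=12000\,r^j,\qquad \mathbf Z(\mathbf x)=\Big(\big(\tfrac j{2p}\big)^{(|S|-j)_+/2}\chi_S(\mathbf x)\Big)_{S}.$$

Since $\binom p{l+1}\le\frac pj\binom pl$ for $l\ge j$, we have $\|\mathbf Z(\mathbf x)\|^2\le2D$.

Bonami's inequality (O'Donnell 2014, Chapter 9) states that $\|f\|_r^2\le\sum_S(r-1)^{|S|}\hat f(S)^2$ for every $r\ge2$. It gives

$$\|\langle\mathbf Z,\mathbf w\rangle\|_r\le r^{j/2}\|\mathbf w\|.\tag{4}$$

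With exponent $4$ and Hölder's inequality, it also gives $\|f\|_2\le3^j\|f\|_1$ on $V$.

Draw $\mathbf x_1,\dots,\mathbf x_n$ independently and uniformly. Let $\mathbf G$ be the Gram matrix of the vectors $\mathbf Z_i=\mathbf Z(\mathbf x_i)$. Let $\mathbf G_V\preceq\mathbf G$ be the Gram matrix of their coordinates with $|S|\le j$.

Estimate (5) below is of the type proved by Guédon et al. (2017, Theorem 2.1), and we follow their decoupling and halving strategy. We include a proof because we need all $t$ simultaneously and explicit constants.

**Lemma 4** *If $H^2D\le n$, then with probability at least $1/2$ both of the following hold:*

$$\mathbf u^\top\mathbf G\mathbf u\le(4D+Ht^{1-\nu}n^\nu)\|\mathbf u\|^2\quad\text{for all }1\le t\le n\text{ and all }t\text{-sparse }\mathbf u,\tag{5}$$

$$\sum_i|f(\mathbf x_i)|\ge\frac{n\|f\|_2}{2\cdot3^j}\quad\text{for all }f\in V.\tag{6}$$

*Proof* By symmetrization and contraction (Ledoux and Talagrand 1991),

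$$\mathbb E\sup_{f\in V,\ \|f\|_2\le1}\Big|\frac1n\sum_i|f(\mathbf x_i)|-\|f\|_1\Big|\le4\sqrt{D/n}\le4/H.$$

As $16/H\le3^{-j}/2$, Markov's inequality shows that (6) fails with probability at most $1/4$.

For (5), put $\ell_t=2r^{j/2}(18n/t)^{8/r}$ and $\eta_t=(t/(18n))^8$. By (4), $\mathbb P(|\langle\mathbf Z,\mathbf w\rangle|>\ell_t)\le\eta_t$ whenever $\|\mathbf w\|\le2$.

Fix disjoint index sets $T,T'$ with $|T|\le t$ and $|T'|=m:=\lfloor t/2\rfloor+1$. Condition on the $\mathbf Z_i$ with $i\in T$, and let $\mathcal B$ be the unit ball of their span. Call $\mathbf w'$ *good* if $|\langle\mathbf Z_i,\mathbf w'\rangle|>\ell_t$ for at least $m/2$ indices $i\in T'$. A fixed $\mathbf w'\in2\mathcal B$ is good with probability at most $2^t\eta_t^{t/4}$.

Suppose that some $\mathbf w\in\mathcal B$ satisfies $|\langle\mathbf Z_i,\mathbf w\rangle|>\ell_t$ for all $i\in T'$. For each $\mathbf w''\in\mathcal B$, one of $\mathbf w\pm\mathbf w''$ is then good. So good points fill half of $\mathbf w+\mathcal B$, and hence at least a fraction $2^{-t-1}$ of $2\mathcal B$. By Fubini's theorem and Markov's inequality, such a $\mathbf w$ exists with probability at most $8^t\eta_t^{t/4}$.

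There are at most $(en/t)^{2t}$ pairs $(T,T')$, and $\sum_{t\ge1}(8e^2/324)^t<1/4$. Hence, with probability at least $3/4$, the following holds.

$(*)$ For every $t$, every $|T|\le t$ and every $\mathbf w\in\operatorname{span}\{\mathbf Z_i:i\in T\}$, at most $\lfloor t/2\rfloor$ indices $i\notin T$ satisfy $|\langle\mathbf Z_i,\mathbf w\rangle|>\ell_t\|\mathbf w\|$.

Assume $(*)$. Let $A_t^2$ be the maximum of $\mathbf u^\top\mathbf G\mathbf u$ over $t$-sparse unit vectors. Let $Q_t$ be the maximum of $|\mathbf u^\top\mathbf G\mathbf u'|$ over $t$-sparse vectors of norm at most one with disjoint supports.

Apply $(*)$ to $\mathbf w=\sum u_i\mathbf Z_i$, and delete the nonexceptional coordinates of $\mathbf u'$. This changes $\mathbf u^\top\mathbf G\mathbf u'$ by at most $\sqrt t\,\ell_tA_t$. Doing the same with the roles exchanged gives

$$Q_t\le2\sqrt t\,\ell_tA_t+Q_{\lfloor t/2\rfloor},\qquad Q_0=0.$$

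The quantity $\sqrt t\,\ell_t$ is proportional to a power of $t$ with exponent at least $1/4$. Summing the geometric series gives $Q_t\le13\sqrt t\,\ell_tA_t$.

For a uniformly random index set $T$, the off-diagonal part of $\mathbf u^\top\mathbf G\mathbf u$ equals $4\,\mathbb E\,\mathbf u_T^\top\mathbf G\mathbf u_{T^c}$. For a $t$-sparse unit vector this is at most $2Q_t$. So $A_t^2\le2D+26\sqrt t\,\ell_tA_t$, and therefore

$$A_t^2\le4D+676\,t\,\ell_t^2\le4D+Ht^{1-\nu}n^\nu.\qquad\square$$

From now on fix points satisfying (5) and (6). In particular $\|\mathbf G\|\le2Hn$. With $\theta=\tanh(2/\gamma)$, the Gaussian kernel on the cube equals

$$(1+\theta)^{-p}\sum_S\theta^{|S|}\chi_S(\mathbf x)\chi_S(\mathbf x').$$

Put $\mu=\theta^j(1+\theta)^{-p}$, $M=Cn\mu$ and $q=M^{-2}H^{-6}$. We assume that

$$\theta\le\frac j{2p},\qquad M\ge10^9,\qquad MH^2D\le n.\tag{7}$$

We also use the following bound for a standard Gaussian variable $g$. It follows by bounding the density by its maximum:

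$$\mathbb E(1-\sigma|g|)_+^2\le\min\{1,\,0.27/\sigma\}.\tag{8}$$

**Lemma 5** *Let $\mathbf g$ be a centered Gaussian vector in $\mathbb R^n$ with unit variances. Suppose that its covariance $\boldsymbol\Sigma$ is a sum of matrices $\mathbf u\mathbf u^\top$, where each $\mathbf u$ has at most $\max\{1,qn\}$ nonzeros. Then $\mathbf y=\operatorname{sign}\mathbf g$ satisfies $\mathbb E\,v(\mathbf K,\mathbf y)\ge0.99$.*

*Proof* By Sheppard's formula, $\mathbb E\,y_iy_{i'}=\frac2\pi\arcsin\Sigma_{ii'}$. The power series of $\frac2\pi\arcsin$ is odd, with nonnegative coefficients summing to one. By the Schur product theorem, $\mathbb E\,\mathbf y\mathbf y^\top=\boldsymbol\Sigma\circ\mathbf N$ for some $\mathbf N\succeq0$ with unit diagonal.

Each $(\mathbf u\mathbf u^\top)\circ\mathbf N$ is positive semidefinite, is supported on the support of $\mathbf u$, and has trace $\|\mathbf u\|^2$. By (5), $G_{ii}\le2D$ and (7), the variable $Y=\mathbf y^\top\mathbf G\mathbf y$ therefore satisfies

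$$\mathbb EY\le(4D+H\sqrt q\,n)\,n\le\frac{5n^2}{MH^2}.$$

Put $\tau=2\cdot3^j\sqrt Y/n$. By (6), every $f\in V$ satisfies

$$\Big|\sum_iy_if(\mathbf x_i)\Big|\le\sqrt Y\,\|f\|_2\le\tau\sum_i|f(\mathbf x_i)|.$$

The Hahn–Banach theorem gives $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_\infty\le\tau$ and $\sum_i(y_i-\delta_i)f(\mathbf x_i)=0$ for all $f\in V$.

If $\tau\le1$, then $\boldsymbol\beta=2C(\mathbf y-\boldsymbol\delta)$ is feasible in (2), and

$$\mathbf y^\top\boldsymbol\beta-\tfrac\lambda2\|\boldsymbol\beta\|^2=C\sum_i(1-\delta_i^2)\ge Cn(1-\tau^2).$$

The terms of the kernel of degree at most $j$ vanish on $\boldsymbol\beta$, and $\theta\le j/(2p)$. Hence

$$\boldsymbol\beta^\top\mathbf K\boldsymbol\beta\le\mu\,\boldsymbol\beta^\top\mathbf G\boldsymbol\beta\le8C^2\mu\,(Y+2Hn^2\tau^2)\le24C^2\mu Hn^2\tau^2.$$

Thus $v(\mathbf K,\mathbf y)\ge1-13MH\tau^2$, which is also trivially true if $\tau>1$. Taking expectations gives $\mathbb E\,v(\mathbf K,\mathbf y)\ge1-260\cdot9^j/H\ge0.99$. $\square$

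**Lemma 6** *Let $V'\subset V$ have codimension $k\le D/H^2$. Let $f$ be $D^{-1/2}$ times a standard Gaussian element of $V'$. Put $\sigma_i^2=\mathbb Ef(\mathbf x_i)^2$ and $y_i=\operatorname{sign}f(\mathbf x_i)$. Then*

$$\sigma_i\le1,\qquad\frac1n\sum_i(1-\sigma_i)\le10^{-4},\qquad\mathbb E\,v(\mathbf K,\mathbf y)\le0.001.$$

*Proof* For $V'=V$ all variances equal one. Removing one orthonormal direction lowers their sum by at most $\|\mathbf G_V\|/D$. So $\sigma_i\le1$ and

$$\frac1n\sum_i(1-\sigma_i)\le\frac1n\sum_i(1-\sigma_i^2)\le\frac{2Hk}D\le\frac2H\le10^{-4}.$$

In the feature space of the kernel, $f$ is represented by a weight vector of squared norm at most $\|f\|_2^2/\mu$. Also $\mathbb E\|f\|_2^2\le1$. Use $1000f$ in (1), together with (8) and the inequality $\min\{1,b/\sigma\}\le b+1-\sigma$ for $b,\sigma\in(0,1]$. Terms with $\sigma_i=0$ have loss one and obey the same bound. We obtain

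$$\mathbb E\,v(\mathbf K,\mathbf y)\le\frac{10^6}{2M}+0.00027+10^{-4}\le0.001.\qquad\square$$

**Proposition 2** *Under (5), (6) and (7), every $\frac1{100}$-linearization of $\mathbf K$ has more than $ns$ nonzeros, where*

$$s=\frac{n\,(D/n)^{1+2\nu}}{M^2H^8}.$$

*Proof* Let $\operatorname{nnz}(\mathbf F)\le ns$. Call a column *dense* if it has more than $qn$ nonzeros. There are at most $s/q\le D/H^2$ dense columns. Let $\mathbf B$ consist of the other columns $\mathbf b_l$, and let $t_l=\operatorname{nnz}(\mathbf b_l)$. Define

$$\rho_i=\sum_l(1+t_l/s)B_{il}^2,\qquad\mathcal I=\{i:C\rho_i\le2\}.$$

*Case 1: $|\mathcal I|\le n/2$.* Let $\boldsymbol\Pi$ project onto the row space of $\mathbf B$. For independent standard Gaussian vectors $\mathbf g',\mathbf g''$, put

$$\mathbf w=\boldsymbol\Pi\mathbf g'+\operatorname{diag}\big(\sqrt{t_l/s}\big)\mathbf g''.$$

Since $\boldsymbol\Pi$ has rank at most $n$ and $\sum_l t_l\le ns$, we have $\mathbb E\|\mathbf w\|^2\le2n$. The vector $\mathbf B\mathbf w$ has covariance $\sum_l(1+t_l/s)\mathbf b_l\mathbf b_l^\top$, with diagonal entries $\rho_i$.

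Let $g_i=(\mathbf B\mathbf w)_i/\sqrt{\rho_i}$ if $\rho_i>0$, and let $g_i$ be an independent standard Gaussian otherwise. By Lemma 5, $\mathbf y=\operatorname{sign}\mathbf g$ satisfies $\mathbb E\,v(\mathbf K,\mathbf y)\ge0.99$.

In (1) for $\mathbf F$, use the weights $\sqrt{C/8}\,\mathbf w$ on $\mathbf B$ and zero on the dense columns. Every sample has loss at most one. By (8), each sample outside $\mathcal I$ has expected loss at most $0.54$. Hence

$$\mathbb E\,v(\mathbf F\mathbf F^\top,\mathbf y)\le\tfrac18+\tfrac12+0.27<0.9.$$

*Case 2: $|\mathcal I|>n/2$.* Let $V'$ consist of the $f\in V$ with $\sum_{i\in\mathcal I}u_if(\mathbf x_i)=0$ for every dense column $\mathbf u$. Take $f$ and $\mathbf y$ from Lemma 6, so that $\mathbb E\,v(\mathbf K,\mathbf y)\le0.001$.

Set $\beta_i=Cf(\mathbf x_i)/13$ for $i\in\mathcal I$, and $\beta_i=0$ otherwise. This vector is feasible in (2) and orthogonal to every dense column.

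Since $(1+2\nu)(1-\nu)\ge1$, the definition of $s$ gives $Hs^{1-\nu}n^\nu\le D$. Therefore

$$4+Ht^{1-\nu}n^\nu/D\le4+(t/s)^{1-\nu}\le5(1+t/s).$$

The covariance of $(f(\mathbf x_i))_i$ is at most $\mathbf G/D$. Applying (5) to each $\mathbf b_l$ restricted to $\mathcal I$ gives

$$\mathbb E\|\mathbf F^\top\boldsymbol\beta\|^2\le\frac{5C^2}{169}\sum_{i\in\mathcal I}\rho_i\le\frac{10C|\mathcal I|}{169}.$$

By (2) and Lemma 6,

$$\mathbb E\,v(\mathbf F\mathbf F^\top,\mathbf y)\ge\frac1n\sum_{i\in\mathcal I}\Big(\frac{\sqrt{2/\pi}\,\sigma_i}{13}-\frac{1/4+5}{169}\Big)\ge\frac{0.0302}2-10^{-4}=0.015.$$

In both cases the two values differ by more than $1/100$ for some labeling. $\square$

**Proof of Theorem 2** Take $r=32$ and $c_0\ge e^2$. Put $j=\lceil\ln n/\ln c\rceil$ and $R=n^{1/j}$. Since $c\le n$, we have $j\le2\ln n/\ln c\le\ln n$ and $\sqrt c\le R\le c$.

Let $A=e\max\{1,10^9/C\}$. Choose $0<b\le1/(2A)$, depending only on $C$, so small that

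$$12000^2\,C\,(1024\,eAb)^{l}\le1\quad\text{for all }l\ge1.$$

Require also $c_0\ge(64/b)^2$.

We use the cube of dimension $p'=\lfloor bjR\rfloor$, embedded in $\mathbb R^p$, and choose $\gamma$ so that $\theta=A/R$. Then $32j\le p'\le p$ and $\theta p'\le j/2$. Consequently

$$10^9\le C(A/e)^j\le M\le CA^j.$$

From $(p'/j)^j\le D\le(ep'/j)^j$ we get $(b/2)^jn\le D\le(eb)^jn$. By the choice of $b$, $MH^2D\le n$. So Lemma 4 supplies the points, and (7) holds with $p'$ in place of $p$. Proposition 2 gives

$$\operatorname{nnz}(\mathbf F)>\frac{n^2(b/2)^{2j}}{C^2A^{2j}H^8}\ge n^2e^{-c_1j/2}\ge n^{2-c_1/\ln c}$$

for a constant $c_1$ depending only on $C$. $\square$

## Appendix C Proof of Theorem 3

Put $j=\lfloor\ln n/\ln(2p)\rfloor-1$. Then $j\sim\ln n/(\alpha\ln\ln n)$, so

$$p^j=n^{1+o(1)},\qquad j!=n^{1/\alpha+o(1)},\qquad e^{O(j)}=n^{o(1)}.$$

Both $\binom{p+j}j$ and $D=\sum_{l\le j}\binom pl$ therefore equal $n^{1-1/\alpha+o(1)}$.

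*Part 1.* Rescale and translate the data so that $\gamma=2$ and $\mathbf x_1=0$. Then $\|\mathbf x_i\|^2\le8$, and $\mathbf K$ is the Gram matrix of the vectors $\boldsymbol\psi(\mathbf x_i)$ of Appendix A. The terms of degree at most $j$ give a matrix of rank at most $\binom{p+j}j$. The remaining terms give a positive semidefinite matrix of trace at most $n8^j/j!$. By Weyl's inequality,

$$d:=\operatorname{tr}\mathbf K(\mathbf K+\varepsilon\lambda\mathbf I)^{-1}\le\binom{p+j}j+\frac{n8^j}{\varepsilon\lambda\,j!}=n^{1-1/\alpha+o(1)}.$$

By Musco and Musco (2017, Theorem 3), there are $O(1+d\log(2+d))$ data points whose Nyström approximation satisfies $\widetilde{\mathbf K}\preceq\mathbf K\preceq\widetilde{\mathbf K}+\varepsilon\lambda\mathbf I$. Its factor is a spectral $\varepsilon$-linearization.

*Part 2.* Fix $r\ge32$. For large $n$ we have $p\ge rj$ and $H^2D\le n$, because $H=n^{o(1)}$. Draw the points as in Lemma 4.

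Their mean satisfies $\mathbb E\|\bar{\mathbf x}\|^2=p/n$. So with positive probability (5), (6) and $\|\bar{\mathbf x}\|^2\le p/2$ all hold. Then $\gamma=2p-2\|\bar{\mathbf x}\|^2$ lies in $[p,2p]$. The dataset is regular, since its squared diameter is at most $4p$.

Moreover, $\theta=\tanh(2/\gamma)$ lies in $[1/(2p),2/p]$. From $(2p)^{j+1}\le n<(2p)^{j+2}$ we obtain

$$2e^{-2}Cp\le M\le C(2p)^24^j=n^{o(1)}.$$

Thus (7) holds for large $n$. Proposition 2 gives $\operatorname{nnz}(\mathbf F)\ge n^{2-(1+32/r)/\alpha-o(1)}$. Since $r$ is arbitrary, the claim follows. $\square$
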